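# The Best Greedy Ratio for Packing under a Convex Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well greedy algorithms can approximate binary packing problems with one quadratic constraint whose matrix is non-negative and positive semi-definite. Call an algorithm greedy if, after choosing a constant number of items freely, it never packs an item while a more profitable one with the same weight and the same interactions with the packed items is available. We prove that no such algorithm, whatever its running time, has an approximation ratio above
$$\gamma=\max_{0<x<1}\,x\tanh(1/x-x)\approx 0.4733 .$$
The bound is tight: for every fixed $\varepsilon>0$, a new polynomial-time greedy algorithm achieves $\gamma-\varepsilon$. For the standard greedy algorithm with partial enumeration, Klimm, Pfetsch, Raber, and Skutella had located the ratio between $0.363$ and the inverse golden ratio $0.618$. We show that it is at least $1-\frac12\ln 3\approx0.4507$ and strictly less than $\gamma$.

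## 1 Introduction

Let $W=(w_{ij})$ be a symmetric positive semi-definite (psd) matrix with non-negative rational entries, let $p$ be a vector of non-negative profits, and let $c$ be a budget. This paper is about greedy algorithms for the problem
$$\max\,\{p^\top x \;:\; x^\top Wx\le c,\ x\in\{0,1\}^n\}. \tag{P}$$
Klimm, Pfetsch, Raber, and Skutella [10] studied (P) as a model for gas transport and for processor speed scaling. By rounding a convex relaxation, they obtained the approximation ratio $\phi=(\sqrt5-1)/2\approx0.618$.

They also analyzed what we call the *standard greedy algorithm*. It starts from every feasible set of at most two items. It then repeatedly selects an item with the largest ratio of profit to increase in $x^\top Wx$, packs it if it fits, and discards it otherwise. The best solution found is returned. In their experiments, this algorithm was about twenty times faster than the rounding algorithms and gave the best solutions on average. They proved that its ratio lies between $1-\sqrt3/e\approx 0.363$ and $\phi$.

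Since $\phi$ appears on both sides, one may hope that the standard greedy algorithm, or a variant with a better selection rule, matches the rounding algorithm. The following example shows the obstacle.

**Example 1 (Items that cannot be told apart).** Take $3N$ items with $w_{ii}=N+1$. For $i\ne j$, let $w_{ij}=1$ if $\min\{i,j\}\le N$, and $w_{ij}=0$ otherwise. With $J$ the all-ones matrix, the Schur complement of the last $2N$ items is $NI+J-\frac{2N}{N+1}J\succeq NI-J\succeq0$, so $W$ is psd. For $c=2N(N+1)$, the last $2N$ items are feasible.

Let all profits be close to $1$ and strictly decreasing in the index. Once items $1,\dots,d$ are packed, all remaining items have the same weight and the same interactions with the packed items. Any rule that prefers higher profit therefore continues with item $d+1$. After $N$ steps the weight is $2N^2$, and each further item would add $3N+1$, which is too much. The algorithm ends with about half of the optimum.

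We find the worst example of this kind, and we show that no other instance is worse for a well-designed greedy algorithm.

### 1.1 Our Results

Our notion of a greedy algorithm (Definition 1) imposes only the preference used in Example 1. It permits partial enumeration of any fixed depth, rules that change over time, and unlimited computation.

In Section 3 we show that no greedy algorithm has a ratio above $\gamma\approx0.4733$; see Theorem 1. The instances have equal diagonal entries and nearly equal profits. Their matrices are completely positive, so they occur in the speed scaling application of [10]. The same bound holds for every deterministic algorithm that learns the off-diagonal entries of a row of $W$ only by irrevocably packing the corresponding item; see Corollary 1. Neither result uses a complexity assumption.

In Section 4 we give a greedy algorithm with ratio $\gamma-\varepsilon$ that makes $n^{O(1/\varepsilon)}$ greedy runs; see Theorem 2. Its rule charges more for interactions with items that were packed early. Thus $\gamma$ is exactly the supremum of the ratios of greedy algorithms.

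In Section 5 we prove that the ratio of the standard greedy algorithm is at least $1-\frac12\ln3\approx 0.4507$ and strictly less than $\gamma$; see Theorems 3 and 4. This shortens the interval left in [10] from length $0.255$ to less than $0.023$, and it shows that the standard rule is not the best one. We do not determine its exact ratio.

### 1.2 Related Work

The closest work is [10], and we know of no later improvement of its bounds for the greedy algorithm. Its analysis adapts that of Sviridenko [14] for submodular maximization. Its example uses many independent copies to neutralize partial enumeration, and so do ours.

For diagonal $W$, greedy packing with partial enumeration is an approximation scheme, as shown by Sahni [12]. Elbassioni and Nguyen [7] give an approximation scheme for matrices of constant cp-rank. Srivastava and Teng [13] prove bicriteria guarantees for the ratio rule under supermodular constraints of bounded curvature, with tight examples for that rule in their setting.

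Bounds for whole classes of greedy algorithms go back to the priority model of Borodin, Nielsen, and Rackoff [3]; see Besser and Poloczek [2] for matchings. Ben Eliezer and Nisan [1] define a class of online packing algorithms by a dominance condition similar to ours.

Several of our techniques have counterparts elsewhere. Our instances reveal one new coordinate per step, like the resisting oracles of Nemirovski and Yudin [11]. Designing a method together with a semi-definite certificate and a matching instance follows work on first-order methods by Drori and Teboulle [6], Kim and Fessler [9], and Drori [5]. Borst and Kashaev [4] use semi-definite dual fitting for greedy load balancing. A time-dependent greedy score appears in the distorted greedy algorithm of Harshaw et al. [8].

## 2 Preliminaries

For $S\subseteq[n]=\{1,\dots,n\}$, let $\chi_S$ be its characteristic vector, $p(S)=p^\top\chi_S$ its profit, and $w(S)=\chi_S^\top W\chi_S$ its weight. The optimal value of (P) is denoted by $\mathrm{OPT}$. As in [10], we assume that $w_{jj}>0$ and $p_j>0$ for all $j$. Vector norms are Euclidean and matrix norms are spectral. A matrix is *completely positive* if it is the Gram matrix of non-negative vectors.

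**Definition 1.** Let $S\subseteq [n]$ and $j,j'\notin S$. Item $j'$ is a *better twin* of $j$ with respect to $S$ if
$$p_{j'}>p_j,\qquad w_{j'j'}=w_{jj},\qquad w_{ij'}=w_{ij}\quad\text{for all } i\in S .$$
A set is *$\kappa$-greedy* if its items can be ordered as $j_1,j_2,\dots$ so that, for every $t>\kappa$, item $j_t$ has no better twin with respect to $\{j_1,\dots,j_{t-1}\}$. An algorithm is *greedy* if, for some constant $\kappa$, it always returns a feasible $\kappa$-greedy set.

The definition covers every rule that scores item $j$ by a function of $p_j$, $w_{jj}$, and $(w_{ij})_{i\in S}$ that is strictly increasing in $p_j$. The function may be random, may differ from step to step, and may be tuned to the instance. The definition does not cover algorithms that pass over a better twin, as sampling or rounding may do.

The standard greedy algorithm is greedy with $\kappa=2$. Indeed, when it packs $j$, a better twin $j'$ would have a larger ratio and so would have been discarded earlier. Then $j'$ does not fit now, and neither does $j$.

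Partial enumeration relies on the following observation.

**Lemma 1 ([10]).** *Let $U$ be feasible. Obtain $\tilde W$ from $W$ by deleting the items of $U$ and adding $2\sum_{i\in U}w_{ij}$ to each remaining diagonal entry $w_{jj}$. Then $\tilde W$ is psd and non-negative, and $\chi_S^\top\tilde W\chi_S=w(S\cup U)-w(U)$ for all $S\subseteq[n]\setminus U$.*

*Proof.* The matrix is a principal submatrix of $W$ plus a non-negative diagonal matrix. The identity follows by expanding $w(S\cup U)$. ∎

We call $\tilde W$, with the remaining profits and the budget $c-w(U)$, the *residual instance* of $U$.

We next fix our constants. The function $t\mapsto\sinh^2(2t)-4t^2$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. Let $T$ be the point where it equals $16$, and set
$$L=\tfrac12\bigl(\sqrt{T^2+4}-T\bigr),\qquad \gamma=L\tanh T .$$
Then
$$L^2+LT=1\qquad\text{and}\qquad \sinh 2T=2\sqrt{T^2+4}=4L+2T. \tag{1}$$
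Numerically, $T\approx1.11303$, $L\approx0.58791$, and $\gamma\approx0.47334$. The proofs need only $1.11<T<1.12$ and $0.58<L<0.59$, which give $\sinh T<2$ and $\gamma<\frac12$.

This is the constant from the abstract. Under the substitution $t=1/x-x$, the logarithm of $x\tanh(1/x-x)$ has derivative $2/\sinh 2t-1/\sqrt{t^2+4}$ with respect to $t$, which changes from positive to negative at $T$.

## 3 An Upper Bound for All Greedy Algorithms

We keep the structure of Example 1, but let the interactions of an item depend on its position. They are governed by the increasing function
$$\eta(s)=\frac{s}{L^2-s^2},\qquad s\in[0,\gamma].$$

**Lemma 2.** *We have $\int_0^\gamma\eta(s)^2\,ds=1$, $\int_0^\gamma(1+s\eta(s))^2\,ds=1$, and $\eta(\gamma)<4$.*

*Proof.* Substitute $s=L\tanh t$. Then $ds=L\,dt/\cosh^2t$, $\eta(s)=\sinh t\cosh t/L$, and $1+s\eta(s)=\cosh^2t$. By (1), the two integrals are
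$$\frac1L\int_0^T\sinh^2t\,dt=\frac{\sinh2T-2T}{4L}=1,\qquad L\int_0^T\cosh^2t\,dt=\frac{L(\sinh 2T+2T)}{4}=L(L+T)=1 .$$
Finally, $\eta(\gamma)=\sinh(2T)/(2L)=2+T/L<4$. ∎

Let $q$ be a large integer, $k=q^2$, and $N=\lfloor\gamma k\rfloor$. Asymptotic notation refers to $q\to\infty$. Define $b\in\mathbb Q^N_{\ge0}$ by
$$q\,b_i=\frac1k\Bigl\lfloor k\,\eta\Bigl(\frac{N-i}{k}\Bigr)\Bigr\rfloor .$$
Since $\eta$ is increasing, Lemma 2 gives $\|b\|^2\le\frac1k\sum_{d=0}^{N-1}\eta(d/k)^2\le1$. With $e_i$ the $i$-th unit vector, let
$$u_i=q\,e_i+\sum_{l<i}b_le_l,\qquad a_i=u_i^\top b=q\,b_i+\sum_{l<i}b_l^2\qquad(i\in[N]).$$
Note that $0\le a_i\le5$. For $j>i$, the vectors $u_j$ and $b$ agree on the support of $u_i$. Hence
$$u_i^\top u_j=u_i^\top b=a_i\qquad(1\le i<j\le N). \tag{2}$$

Set $a_i=0$ for $i>N$. The *block* is the instance with $N+k$ items given by
$$w_{ii}=k+1,\qquad w_{ij}=a_{\min\{i,j\}}\ \ (i\ne j),\qquad p_i=1+\frac1{ki},\qquad c=k(k+1).$$
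Let $F(d)=w([d])$ for $d=0,\dots,N+k$, and interpolate linearly. Let $d^*$ be the largest real $d\in[0,N+k]$ with $F(d)\le c$.

**Lemma 3.** *The matrix of the block is completely positive, and its last $k$ items form a feasible set. The function $F$ is convex, $F(N)\ge(1-o(1))k^2$, and $d^*\le(\gamma+o(1))k$.*

*Proof.* In $\mathbb R^N\otimes\mathbb R^k$, consider the non-negative vectors
$$v_i=\tfrac1q\,u_i\otimes\mathbf 1\quad(i\in[N]),\qquad v_{N+j}=q\,b\otimes e_j\quad(j\in[k]).$$
By (2), $v_i^\top v_j=w_{ij}$ whenever $i\neq j$. Moreover, $\|v_i\|^2\le k+1$ for all $i$. So $W$ is their Gram matrix plus a non-negative diagonal matrix, and is completely positive. The last $k$ items do not interact and have weight $k(k+1)=c$.

The increments $F(d+1)-F(d)=k+1+2\sum_{i\le d}a_i$ are non-decreasing, so $F$ is convex. Next,
$$F(N)\ge\Bigl\|\sum_{i=1}^Nu_i\Bigr\|^2=\sum_{l=1}^N\bigl(q+(N-l)b_l\bigr)^2=k^2\cdot\frac1k\sum_{l=1}^N\Bigl(1+\frac{N-l}{k}\,q\,b_l\Bigr)^2 .$$
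Up to an error of $O(1/k)$, the factor after $k^2$ is a Riemann sum for the second integral in Lemma 2. Thus $F(N)\ge(1-o(1))k^2$.

For $d\ge N$, convexity and $F(0)=0$ give $F(d)\ge dF(N)/N$. Therefore $d^*\le N\max\{1,c/F(N)\}\le(\gamma+o(1))k$. ∎

The *$r$-fold instance* consists of $r$ copies of the block, with no interaction between different copies and with budget $rc$.

**Lemma 4.** *Let $S$ be feasible in the $r$-fold instance. Suppose that $S$ meets all but at most $\kappa$ copies in an initial segment. Then*
$$p(S)\le\Bigl(1+\frac1k\Bigr)\Bigl(\frac{d^*}{k}+\frac{2\kappa}{r}\Bigr)\mathrm{OPT}.$$
*This remains true for any other non-negative psd block matrix for which $F$ is convex and the last $k$ items are feasible.*

*Proof.* Let $d_1,\dots,d_r$ be the lengths of the segments, with length $0$ for the exceptional copies. Then $\sum_tF(d_t)\le w(S)\le rc$, so Jensen's inequality gives $\frac1r\sum_td_t\le d^*$. Each copy has at most $2k$ items, and hence $|S|\le rd^*+2\kappa k$. All profits lie in $[1,1+1/k]$, and $\mathrm{OPT}\ge rk$. ∎

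**Theorem 1.** *For every $\kappa\in\mathbb N$ and $\varepsilon>0$, there is an instance of (P) in which every feasible $\kappa$-greedy set has profit at most $(\gamma+\varepsilon)\mathrm{OPT}$. Its matrix is completely positive with constant diagonal, and its profits lie in $[1,1+\varepsilon]$. In particular, no greedy algorithm has an approximation ratio above $\gamma$.*

*Proof.* Consider a feasible $\kappa$-greedy set in the $r$-fold instance, ordered as in Definition 1. Fix a copy that contains none of the first $\kappa$ items.

Suppose that the items packed so far from this copy are $1,\dots,d$. Every other item of the copy has diagonal entry $k+1$, interaction $a_i$ with item $i\le d$, and no interaction with other copies. Thus $d+1$ is a better twin of every item $j>d+1$ of the copy, and only $d+1$ can be packed next from it. By induction, the set meets the copy in an initial segment.

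The claim follows from Lemmas 3 and 4 by taking $q$ and $r$ large. ∎

For a single deterministic run, no assumption on the selection rule is needed.

**Corollary 1.** *Consider a deterministic algorithm that is given $p$, $c$, and the diagonal of $W$, and that learns a row of $W$ only by irrevocably packing the corresponding item. Its approximation ratio is at most $\gamma$, even if all profits are $1$.*

*Proof.* Use one block with unit profits, and number the items during the run, giving number $t$ to the $t$-th item packed. Its row has entry $a_i$ at the $i$-th packed item for $i<t$, and entry $a_t$ at every unpacked item. So the row can be revealed before the unpacked items are numbered.

Complete the numbering arbitrarily at the end. On the resulting fixed instance, the algorithm returns an initial segment. This has at most $d^*\le(\gamma+o(1))k$ items, while $\mathrm{OPT}\ge k$. ∎

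## 4 An Optimal Greedy Algorithm

We now show that Theorem 1 is tight. Our algorithm gives each packed item $i$ a *label* $z_i>0$, and the labels decrease in the course of a run. Unpacked items have label $0$. The algorithm is greedy with respect to the potential $w(S)+z^\top Wz$ in place of the weight $w(S)$. Packing $j\notin S$ with label $s$ increases this potential by
$$m_j(s,S)=(1+s^2)\,w_{jj}+2\sum_{i\in S}(1+s z_i)\,w_{ij}.$$
For an integer $K\ge3$, a run has phases $\ell=2K,\dots,1$, and phase $\ell$ uses the label $\ell/K$. The lengths of the phases are enumerated together with the initial set.

> **Algorithm 1: Labeled greedy algorithm**
>
> For each non-empty feasible $U$ with $|U|\le4K$, and all integers $n_1,\dots,n_{2K}\ge0$ with sum at most $n-|U|$:
>
> 1. Pass to the residual instance of $U$. Set $\pi=\min_{i\in U}p_i$, $\bar p_j=\min\{p_j,\pi\}$, and $S=\emptyset$.
> 2. For $\ell=2K,\dots,1$, repeat $n_\ell$ times: choose $j\notin S$ minimizing $m_j(\ell/K,S)/\bar p_j$, breaking ties in favor of larger $p_j$; add $j$ to $S$ and set $z_j=\ell/K$.
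> 3. Record $U\cup S$ if it is feasible.
>
> Return the most profitable recorded set, or $\emptyset$ if there is none.

The next two lemmas concern Step 2, so $W$ and $w$ refer to the residual instance. Let $H=\lfloor K\sinh T\rfloor\le 2K$. We consider only runs with $n_\ell=0$ for $\ell>H$. Let $S_\ell$ be the set packed by the end of phase $\ell$, so that
$$\emptyset=S_{H+1}\subseteq S_H\subseteq\dots\subseteq S_1=S.$$
For $j\in S$, let $m_j$ be the increase of the potential when $j$ is packed. Then
$$\sum_{j\in S}m_j=w(S)+z^\top Wz. \tag{3}$$
The phases are weighted by means of
$$\tau(s)=\frac{Ls}{\sqrt{1+s^2}},\qquad \tau_\ell=\tau(\ell/K),\qquad \beta=1-\frac2K,\qquad \Delta_\ell=\beta(\tau_\ell-\tau_{\ell-1}).$$
Note that $\tau'(s)=L(1+s^2)^{-3/2}$ and $\tau(\sinh T)=\gamma$.

The first lemma does not use the selection rule.

**Lemma 5.** *For every set $O$ of items,*
$$\sum_{j\in O\cap S}\tau(z_j)\,m_j+\sum_{\ell=1}^H\Delta_\ell\sum_{j\in O\setminus S_\ell}m_j(\ell/K,S_\ell)\ \le\ w(O)+z^\top Wz. \tag{4}$$

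*Proof.* Let $\prec$ be the packing order, extended to all items by placing the unpacked ones last. Put $h_j=L\sqrt{1+z_j^2}$ for $j\in O$, and $h_j=0$ otherwise.

We first bound the left-hand side. For $s\in[(\ell-1)/K,\ell/K]$ and $0\le z_i\le2$, we have
$$\beta\bigl(1+(\ell/K)^2\bigr)\le1+s^2\qquad\text{and}\qquad\beta(1+z_i\ell/K)\le1+z_is .$$
This allows us to replace the sums over $\ell$ by integrals.

Fix $j\in O$, and note that $j\notin S_\ell$ if and only if $\ell/K>z_j$. The terms of (4) that belong to $j$ involve only $w_{jj}$ and the entries $w_{ij}$ with $i\in S$ and $i\prec j$. The coefficient of $w_{jj}$ is at most
$$\tau(z_j)(1+z_j^2)+\int_{0}^{\sinh T}(1+s^2)\tau'(s)\,ds=h_jz_j+LT .$$
The function $(1+z_is)\tau'(s)$ has the antiderivative $L(s-z_i)/\sqrt{1+s^2}$. So the coefficient of $2w_{ij}$ is at most
$$\tau(z_j)(1+z_iz_j)+\int_{z_j}^{z_i}(1+z_is)\tau'(s)\,ds=\frac{Lz_j(1+z_iz_j)+L(z_i-z_j)}{\sqrt{1+z_j^2}}=h_jz_i .$$
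Both bounds also hold for unpacked $j$, since $\tau(0)=0$. As $W$ is non-negative, the left-hand side of (4) is at most
$$\sum_{j\in O}\Bigl((h_jz_j+LT)\,w_{jj}+2\sum_{i\prec j}h_jz_i\,w_{ij}\Bigr). \tag{5}$$

Since $(z-h)^\top W(z-h)\ge0$, the right-hand side of (4) is at least
$$w(O)+2h^\top Wz-h^\top Wh. \tag{6}$$
It remains to check that every entry of $W$ has a coefficient in (6) that is at least its coefficient in (5).

For $j\notin O$, the entry $w_{jj}$ appears in neither. For $j\in O$, its coefficient in (6) is
$$1+2h_jz_j-h_j^2=(1-L^2)+h_jz_j+z_j(h_j-L^2z_j)\ \ge\ LT+h_jz_j,$$
by (1) and $h_j\ge Lz_j$.

For $i\prec j$, the coefficient of $2w_{ij}$ in (6) minus its coefficient in (5) is
$$(\chi_O)_i(\chi_O)_j+h_i(z_j-h_j).$$
If $i\notin O$, this is $0$. If $j\notin O$, it is $h_iz_j\ge0$. If $i,j\in O$, then $h_j-z_j\le L$ and $h_i\le L\sqrt5$, so it is at least $1-L^2\sqrt5>0$. ∎

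**Lemma 6.** *For every set $O$ of items, there are phase lengths for which Step 2 produces a set $S$ with*
$$w(S)\le w(O)\qquad\text{and}\qquad\bar p(S)\ge\Bigl(\gamma-\frac2K\Bigr)\bar p(O)-2K\pi .$$

*Proof.* Write $D_\ell=S_\ell\setminus S_{\ell+1}$ and $P_\ell=\bar p(O\setminus S_\ell)$. For $\ell=H,\dots,1$ in turn, choose $n_\ell$ as large as possible subject to
$$\bar p(D_\ell)-\tau_\ell\,\bar p(D_\ell\cap O)\le\Delta_\ell P_\ell. \tag{7}$$
This is well defined because (7) holds for $n_\ell=0$ and does not depend on later phases.

*Weight.* Let $\lambda_\ell=\max_{i\in D_\ell}m_i/\bar p_i$, with $\lambda_\ell=0$ if $D_\ell$ is empty. Every $j\in O\setminus S_\ell$ was available throughout phase $\ell$, and $m_j(\ell/K,\cdot)$ does not decrease as items are packed. The selection rule thus gives $\lambda_\ell\bar p_j\le m_j(\ell/K,S_\ell)$. Using $\tau_\ell<1$ and (7), we obtain
$$\sum_{i\in D_\ell}m_i-\tau_\ell\sum_{i\in D_\ell\cap O}m_i\ \le\ \lambda_\ell\Delta_\ell P_\ell\ \le\ \Delta_\ell\sum_{j\in O\setminus S_\ell}m_j(\ell/K,S_\ell).$$
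Summing over $\ell$ and applying Lemma 5 yields $\sum_{i\in S}m_i\le w(O)+z^\top Wz$. By (3), this says that $w(S)\le w(O)$.

*Profit.* Packing one more item $j$ in phase $\ell$ would raise the left side minus the right side of (7) by $\bar p_j$ if $j\notin O$, and by $(1-\tau_\ell+\Delta_\ell)\bar p_j$ if $j\in O$. Both amounts are at most $\pi$. By maximality of $n_\ell$, the slack in (7) is at most $\pi$. The same holds if no item is left, since then $P_\ell=0$ and the left side is non-negative.

As $\bar p(D_\ell\cap O)=P_{\ell+1}-P_\ell\ge 0$, it follows that
$$\bar p(D_\ell)\ge\tau_\ell(P_{\ell+1}-P_\ell)+\beta(\tau_\ell-\tau_{\ell-1})P_\ell-\pi\ge\beta(\tau_\ell P_{\ell+1}-\tau_{\ell-1}P_\ell)-\pi .$$
The sum over $\ell$ telescopes to $\bar p(S)\ge\beta\tau_H\,\bar p(O)-H\pi$. Finally, $\tau'\le1$ gives $\tau_H\ge\gamma-1/K$, and so $\beta\tau_H\ge\gamma-2/K$ because $\gamma<\frac12$. ∎

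**Theorem 2.** *For every integer $K\ge3$, Algorithm 1 is a greedy algorithm with $\kappa=4K$ and has approximation ratio at least $\gamma-2/K$. It makes $n^{O(K)}$ runs, each of which takes polynomial time.*

*Proof.* The bound on the running time is immediate. In Step 2, a better twin $j'$ of $j$ with respect to $U\cup S$ satisfies $m_{j'}(\ell/K,S)=m_j(\ell/K,S)$ and $\bar p_{j'}\ge\bar p_j$, and it wins a tie. So $j$ is not chosen, and every recorded set is $4K$-greedy.

Let $S^*$ be optimal. If $|S^*|\le4K$, the enumeration finds it. Otherwise, let $U$ consist of $4K$ most profitable items of $S^*$, and let $O=S^*\setminus U$. Then $O$ is feasible in the residual instance, $\bar p(O)=p(O)$, and $2K\pi\le p(U)/2$. For the phase lengths of Lemma 6, the set $U\cup S$ is feasible by Lemma 1, and
$$p(U\cup S)\ge\frac12\,p(U)+\Bigl(\gamma-\frac2K\Bigr)p(O)\ge\Bigl(\gamma-\frac2K\Bigr)\mathrm{OPT}. \qquad∎$$

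## 5 The Standard Greedy Algorithm

We first show that the standard rule comes close to $\gamma$. The proof starts from the Cauchy–Schwarz estimate used in [10]. The gain comes from applying it only to the packed items outside the optimal solution, and accounting for the other packed items separately.

**Theorem 3.** *The standard greedy algorithm, with enumeration of at most two initial items, has approximation ratio at least $\rho=1-\frac12\ln3$.*

*Proof.* Let $S^*$ be optimal. We may assume that $|S^*|\ge3$. Let $U$ consist of two most profitable items of $S^*$, and let $O=S^*\setminus U$. We consider the run from $U$ and work in the residual instance, where $w(O)\le c$.

If no item of $O$ is discarded, the run is optimal. Otherwise, let $j^*$ be the first discarded item of $O$, and let $S$ consist of $j^*$ and the items packed before it. Then $w(S)>c$. We claim that
$$p(S)\ge\rho\,p(O). \tag{8}$$
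This implies the theorem. Indeed, $p_{j^*}\le p(U)/2$ and $\rho<\frac12$, so the run has profit at least $p(U)+p(S)-p_{j^*}\ge\rho\,\mathrm{OPT}$.

For $i\in S$, let $\mu_i$ be the weight increase caused by $i$ at the time of its selection, and let $\lambda_i=\mu_i/p_i$. The weight increase of an item only grows during the run, so the $\lambda_i$ are non-decreasing in the order of selection. Scale the profits so that $\lambda_{j^*}=1$.

For $\lambda<1$, let $S_\lambda=\{i\in S:\lambda_i\le\lambda\}$. When the first item of $S\setminus S_\lambda$ is selected, the packed set is $S_\lambda$, and every $j\in O\setminus S_\lambda$ is available. Hence $\lambda p_j\le w_{jj}+2\sum_{i\in S_\lambda}w_{ij}$ for these $j$. When we sum over $j$, the diagonal terms and the terms with $i\in O$ contribute at most $w(O)$. The Cauchy–Schwarz inequality gives
$$\lambda\,p(O\setminus S_\lambda)\le w(O)+2\chi_O^\top W\chi_{S_\lambda\setminus O}\le c+2\sqrt{c\,w(S_\lambda\setminus O)} .$$
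For $\lambda\in[\frac13,1)$, multiply by $g(\lambda)=(3\lambda-1)/(2\lambda^2)\ge0$ and use $2xy\le x^2+y^2$:
$$\lambda g(\lambda)\,p(O\setminus S_\lambda)\le\bigl(g(\lambda)+\lambda^2g(\lambda)^2\bigr)c+\frac{w(S_\lambda\setminus O)}{\lambda^2}. \tag{9}$$

We integrate (9) over $[\frac13,1)$. On this interval $\lambda g(\lambda)\le1$, and
$$\int_{1/3}^1\lambda g(\lambda)\,d\lambda=\rho,\qquad\int_{1/3}^1\bigl(g(\lambda)+\lambda^2g(\lambda)^2\bigr)d\lambda=\int_{1/3}^1\frac{9\lambda^2-1}{4\lambda^2}\,d\lambda=1 .$$
So the integral of the left side is at least
$$\rho\,p(O)-\sum_{i\in S\cap O}(1-\lambda_i)p_i=\rho\,p(O)-\sum_{i\in S\cap O}(p_i-\mu_i).$$
Since $W$ is non-negative, $w(S_\lambda\setminus O)\le\sum_{i\in S_\lambda\setminus O}\mu_i$. So the integral of the right side is at most
$$c+\sum_{i\in S\setminus O}\mu_i\Bigl(\frac1{\lambda_i}-1\Bigr)=c+\sum_{i\in S\setminus O}(p_i-\mu_i).$$
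Together with $\sum_{i\in S}\mu_i=w(S)>c$, this proves (8). ∎

The standard rule sees only the sum of an item's interactions with the packed items. We exploit this by shifting interactions toward earlier items. The shift leaves the run unchanged, but it creates room in the psd condition, which we use to increase all interactions.

**Theorem 4.** *There is a constant $\gamma'<\gamma$ such that the standard greedy algorithm has approximation ratio at most $\gamma'$ for every fixed enumeration depth.*

*Proof.* We modify the block of Section 3. The constants $\theta,\delta,\delta',\zeta>0$ below do not depend on $q$, and $q$ is sufficiently large.

Let $V$ be the $N\times N$ matrix with columns $u_1,\dots,u_N$, let $A$ be the leading $N\times N$ submatrix of $W$, and let $a=(a_1,\dots,a_N)^\top$. Then $A\succeq V^\top V$, $a=V^\top b$, and
$$W=\begin{pmatrix}A&a\mathbf 1^\top\\ \mathbf 1a^\top&(k+1)I_k\end{pmatrix}.$$
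By the Schur complement, any matrix of this form is psd if $A-aa^\top\succeq0$.

*The inverse of $V$.* Suppose that $Vy=x$, and put $Y_l=\sum_{i>l}y_i$. Then $qy_l+b_lY_l=x_l$, and so
$$Y_{l-1}=(1-b_l/q)Y_l+x_l/q,\qquad Y_N=0.$$
It follows that $|Y_l|\le\sum_i|x_i|/q\le\|x\|$, and hence $q\|y\|\le\|x\|+\|b\|\|x\|\le2\|x\|$. Thus $\|V^{-1}\|\le2/q$.

For $x=b$, the recursion gives $y_l=\frac{b_l}q\prod_{i>l}(1-\frac{b_i}q)$. With $s=(N-l)/k$, we obtain, uniformly in $l$,
$$k\,y_l=\eta(s)\exp\Bigl(-\int_0^s\eta\Bigr)+o(1)=\frac{s}{L\sqrt{L^2-s^2}}+o(1). \tag{10}$$

*Shifting interactions.* Let $I_1,I_2,I_3$ be the first three consecutive intervals of $[N]$ of length $\lfloor N/3\rfloor$. Define
$$E=(\chi_{I_1}-\chi_{I_2})\chi_{I_3}^\top+\chi_{I_3}(\chi_{I_1}-\chi_{I_2})^\top,\qquad M=(V^{-1})^\top EV^{-1}.$$
Then $\|E\|\le k$ and $\|M\|\le4$. For $y=V^{-1}b$, we have
$$b^\top Mb=2\Bigl(\sum_{l\in I_1}y_l-\sum_{l\in I_2}y_l\Bigr)\sum_{l\in I_3}y_l .$$
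The limit function in (10) is strictly increasing in $s$ and positive for $s>0$. So this expression has a positive limit, and $b^\top Mb\ge\theta$ for some constant $\theta>0$.

Write any $x\in\mathbb R^N$ as $x=\alpha b+x'$ with $x'\perp b$. Since $\|b\|\le1$, we have $\|x\|^2\le\alpha^2+\|x'\|^2$ and $x^\top(I-bb^\top)x\ge\|x'\|^2$. Moreover,
$$x^\top Mx\ge\theta\alpha^2-8|\alpha|\|x'\|-4\|x'\|^2\ge\frac\theta2\alpha^2-\Bigl(\frac{32}\theta+4\Bigr)\|x'\|^2 .$$
Fix a positive rational $\delta<\min\{\eta(\gamma/3),(64/\theta+8)^{-1}\}$. Then $I-bb^\top+\delta M\succeq\delta'I$ for $\delta'=\frac12\min\{\delta\theta,1\}$. Therefore
$$A+\delta E-aa^\top\succeq V^\top(I-bb^\top+\delta M)V\succeq\frac{\delta'k}{4}\,I. \tag{11}$$
The matrix $A+\delta E$ is non-negative, because $a_i\ge q\,b_i\ge\eta(\gamma/3)-o(1)$ for $i\in I_2$.

*Increasing interactions.* Obtain $W'$ from $W$ by replacing $A$ with $A+\delta E$ and then multiplying all off-diagonal entries by $1+\zeta$, where $\zeta\le1$ is rational. The off-diagonal entries are bounded by a constant, so this multiplication changes the left side of (11) by a matrix of norm $O(\zeta k)$. Hence $W'$ is psd for a sufficiently small constant $\zeta$. We keep the profits and the budget. The last $k$ items remain feasible.

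*The run.* Suppose that items $1,\dots,d$ of the new block are packed. Adding $j>d$ increases the weight by
$$k+1+2(1+\zeta)\sum_{i\le d}a_i, \tag{12}$$
plus, if $j\in I_3$, the amount $2(1+\zeta)\delta\,(|[d]\cap I_1|-|[d]\cap I_2|)$. This extra amount is non-negative, and it is zero if $d+1\in I_3$. So item $d+1$ causes the smallest increase, namely (12), and it has strictly the largest profit. The algorithm selects it before any later item, and if it does not fit, then no later item of the block fits. In the $r$-fold instance, the output therefore meets every copy without an enumerated item in an initial segment.

Let $F'$ be the function $F$ of the new block. Its increments (12) are non-decreasing and at most $12k$, because $a_i\le5$ and $N\le k/2$. By Lemma 3,
$$F'(N)=F(N)+\zeta\bigl(F(N)-N(k+1)\bigr)\ge\bigl(1+\zeta(1-\gamma)-o(1)\bigr)k^2 .$$
Since $c=(1+o(1))k^2$, the inequality $F'(d)\le c$ forces
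$$d\le\Bigl(\gamma-\frac{\zeta(1-\gamma)}{12}+o(1)\Bigr)k .$$
Applying Lemma 4 with $q,r\to\infty$ proves the theorem with $\gamma'=\gamma-\zeta(1-\gamma)/12$. ∎

## References

1. Ben Eliezer, A., Nisan, N.: Online block packing and multidimensional EIP-1559. arXiv:2507.12357 (2025)
2. Besser, B., Poloczek, M.: Greedy matching: guarantees and limitations. arXiv:1505.04198 (2015)
3. Borodin, A., Nielsen, M.N., Rackoff, C.: (Incremental) priority algorithms. Algorithmica 37, 295–326 (2003)
4. Borst, S., Kashaev, D.: Improved online load balancing in the two-norm. arXiv:2511.03345 (2025)
5. Drori, Y.: The exact information-based complexity of smooth convex minimization. J. Complexity 39, 1–16 (2017)
6. Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. 145, 451–482 (2014)
7. Elbassioni, K., Nguyen, T.T.: Approximation schemes for binary quadratic programming problems with low cp-rank decompositions. arXiv:1411.5050 (2014)
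8. Harshaw, C., Feldman, M., Ward, J., Karbasi, A.: Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. In: Proc. ICML (2019)
9. Kim, D., Fessler, J.A.: Optimized first-order methods for smooth convex minimization. Math. Program. 159, 81–107 (2016)
10. Klimm, M., Pfetsch, M.E., Raber, R., Skutella, M.: Packing under convex quadratic constraints. Math. Program. 192, 361–386 (2022); arXiv:1912.00468
11. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. Sahni, S.: Approximate algorithms for the 0/1 knapsack problem. J. ACM 22, 115–124 (1975)
13. Srivastava, A., Teng, S.: Submodular maximization under supermodular constraint: greedy guarantees. arXiv:2602.16240 (2026)
14. Sviridenko, M.: A note on maximizing a submodular set function subject to a knapsack constraint. Oper. Res. Lett. 32, 41–43 (2004)
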